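# Safety Verification at a Fixed Intersection, to Any Margin, in Time Linear in the Number of Vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

A least restrictive intersection supervisor must decide at every time step whether all collisions can still be avoided. For intersections with several conflict areas, existing methods use mixed-integer programs whose number of binary variables grows with the traffic. We show that this growth is avoidable.

Fix any intersection whose paths cross but do not merge or split, and fix a second-order vehicle model, possibly nonlinear, with a positive minimum speed. For $n$ such vehicles within distance $X$, we give an algorithm that uses $O(n/\varepsilon^2+(\varepsilon^{-1}\log X)^{c_0})$ operations. It accepts only states from which side and rear-end collisions can be avoided forever, and it accepts every state from which they can be avoided with clearance $\varepsilon$. The exponent $c_0$ and the hidden constant depend only on the intersection and the model. The margin cannot be removed unless P = NP: exact verification is NP-hard for identical double integrators at one intersection with four paths and three conflict areas.

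## 1. Introduction

An intersection supervisor leaves drivers in control until their inputs would make a collision unavoidable. Its main task is the *verification problem*, which asks whether a collision-free future exists from a given state. Ahn and Del Vecchio [1] solved this problem for multiple conflict areas and first-order vehicles, using job-shop scheduling and mixed-integer programming. In their experiment, vehicles are added to the roads of a fixed intersection and the computation time grows exponentially. They left nonlinear second-order dynamics to future work, together with the effect of rear-end collisions on complexity.

In this paper, we treat multiple conflict areas, second-order dynamics and rear-end collisions together. We assume a fixed intersection without merging or splitting paths, and a common vehicle model with a positive minimum speed. We prove that verification to any margin $\varepsilon$ takes time linear in the number of vehicles and polynomial in $1/\varepsilon$ and in the logarithm of their distance (Theorem 1). The margin is purely geometric: the speed and acceleration limits are not relaxed. We also prove that, unless P = NP, the dependence on $\varepsilon$ cannot be made polynomial in $\log(1/\varepsilon)$ (Theorem 3).

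For a single conflict area, Colombo and Del Vecchio [2, 3] give polynomial-time approximate supervisors, with rear-end collisions included in [3]. Their error is set by the dynamics and the geometry and cannot be chosen freely. For multiple areas, [4] brackets the second-order problem between two mixed-integer programs and neglects rear-end collisions. The supervisors of [5, 6] include rear-end collisions, and both solve a mixed-integer program that grows with the number of vehicles. Polynomial algorithms for some fixed junctions are known in a platoon model without acceleration limits [7]. The hardness proofs of [2, 8] use an unbounded number of paths, so they do not address a fixed intersection.

Our approach first separates, exactly, the motion near the intersection from the queues that feed it. It then converts the geometric margin into a small surplus of capacity. This surplus allows all but the first $\mathrm{poly}(1/\varepsilon)$ vehicles to be scheduled in bulk by a small linear program.

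Several tools are borrowed. Lemma 1 is a one-dimensional variant of the envelope regularity behind Ilmanen's lemma [9], and extreme trajectories behind a leader appear in [3, 10]. The grid search follows kinodynamic planning [11]. The linear program draws on fluid relaxations of job shops [12], configuration programs [13], geometric time intervals [14] and interval demand conditions [15].

Sections 2 and 3 define the system and the problems, and Section 4 solves them. Section 5 treats exact verification, and Section 6 concludes.

## 2. System Definition

An intersection consists of $k$ paths and finitely many conflict areas. Paths may cross, but they do not merge or split. A conflict area occupies an open interval on each path through it. We choose coordinates and a number $Z$ so that all these intervals lie in $[2,Z-2]$.

The paths carry $n$ vehicles in total, numbered from front to back on each path. Whenever two vehicle indexes are compared or subtracted, the vehicles are on the same path.

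A *trajectory* is a function $y:[0,\infty)\to\mathbb R$ with Lipschitz derivative such that
$$v_-\le \dot y\le v_+,\qquad -b(\dot y)\le \ddot y\le a(\dot y)\quad\text{almost everywhere}.\tag{1}$$
Here $0<v_-<v_+$, and $a,b$ are polynomials that are positive on $[v_-,v_+]$. This covers the double integrator and the usual model with quadratic drag. We identify an input signal with the trajectory it produces. Consecutive vehicles must keep a gap of at least $d>0$.

The intersection and $v_\pm,a,b,d$ are fixed and have rational data. A *constant*, including one hidden by $O(\cdot)$, depends only on them. The initial state consists of the positions $x_j$ and speeds $v_j$, and $X\ge2$ satisfies $x_j\ge -X$ for all $j$. Running times count arithmetic operations and comparisons.

## 3. Problem Statement

For $0\le\varepsilon\le1$, the *bad set* $B_\varepsilon$ consists of the configurations in which

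- two vehicles are inside the same conflict area, after its intervals are enlarged by $\varepsilon$ at both ends; or
- $y_j-y_{j+1}<d+\varepsilon$ for two consecutive vehicles.

A family of trajectories is *$\varepsilon$-safe* if it avoids $B_\varepsilon$ for all $t\ge0$. A state is $\varepsilon$-safe if such a family starts from it. *Safe* means $0$-safe. Deleting vehicles from a family preserves $\varepsilon$-safety.

**Problem 1 (Verification).** Given a state and $\varepsilon\in(0,1]$, return *yes* if the state is $\varepsilon$-safe and *no* if it is not safe. Either answer is allowed otherwise.

As in [1], the supervisor acts every $\tau$ seconds on a given set of vehicles, where $\tau$ is fixed. It knows the motion that the drivers' inputs would produce during the next step.

**Problem 2 (Supervisor-design).** Design a supervisor that, from any $\varepsilon$-safe initial state, meets the following specifications.

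*Spec 1.* It applies the drivers' inputs whenever they avoid $B_\varepsilon$ during the step and lead to an $\varepsilon$-safe state.

*Spec 2.* It always has an input to apply, and the system never enters $B_0$.

## 4. Problem Solution

### 4.1 Extreme trajectories

Let $\Theta$ be a constant bounding the time needed to traverse $[v_-,v_+]$ at full throttle or full brake. A state of one vehicle at time $s$ is written $\xi=(s,y,v)$.

The *throttle curve* $U_\xi$ is the full-throttle arc from speed $v_-$ to $v_+$ through $\xi$, continued at constant speed on both sides. The *brake curve* $L_\xi$ is the full-brake arc from $v_+$ to $v_-$ through $\xi$, continued in the same way. By comparison for scalar differential equations, every trajectory through $\xi$ lies between $L_\xi$ and $U_\xi$, both before and after time $s$.

With $C_0=(v_+-v_-)\Theta$, for all $t$ and both $w\in\{v_-,v_+\}$,
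$$U_\xi(t)\ge y+w(t-s)-C_0,\qquad L_\xi(t)\le y+w(t-s)+C_0.\tag{2}$$
These curves are translates of two fixed curves by amounts that are Lipschitz in $\xi$. They are therefore Lipschitz functions of $\xi$ in the uniform norm. Euler's method tabulates them to accuracy $O(\delta)$ in $O(1/\delta)$ operations.

**Lemma 1.** *Let $g=\min(y_1,\dots,y_r)$, where the $y_i$ are trajectories. There is a greatest trajectory $w\le g$, called the meet of the $y_i$. It satisfies $w(0)=g(0)$ and brakes fully wherever $w<g$. Likewise, there is a least trajectory above $\max_i y_i$, called the join, which equals this maximum at time $0$.*

*Proof.* Extend $b$ to $\mathbb R$ by constants, and let $\Phi$ solve $\ddot\Phi=-b(\dot\Phi)$ on $\mathbb R$. For $s\in\mathbb R$, let $\varphi_s$ be the highest vertical translate of $\Phi(\cdot-s)$ that lies below $g$ on $[0,\infty)$. Let $K_s$ be the nonempty compact set where it touches $g$, and let $I_s$ be the convex hull of $K_s$.

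For $s<s'$, the difference $\varphi_{s'}-\varphi_s$ is strictly increasing, so $\max K_s\le\min K_{s'}$. The graph of $s\mapsto K_s$ is closed. Comparing slopes shows that $K_s=\{0\}$ for very negative $s$, and that $\min K_s\to\infty$ as $s\to\infty$. Hence the intervals $I_s$ cover $[0,\infty)$.

Put $w=\sup_s\varphi_s\le g$. On $I_s$ we have $w=\varphi_s$, because each $\varphi_s-\varphi_{s'}$ is monotone and nonnegative at both ends of $I_s$. Thus $w(0)=g(0)$, and each component of $\{w<g\}$ is a bounded interval on which $w$ brakes fully.

As a supremum of the $\varphi_s$, the function $w+(\max b)t^2/2$ is convex. At each $t>0$, $w$ is locally touched from above by some $y_i$ or some $\varphi_s$, so $w-(\max a)t^2/2$ is concave. Therefore $\dot w$ is Lipschitz.

On $\{w=y_i\}$, the speeds of $w$ and $y_i$ agree for $t>0$, and their accelerations agree almost everywhere. On a component of $\{w<g\}$, the speed decreases from a value at most $v_+$ to a value at least $v_-$. So $w$ is a trajectory.

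If a trajectory $y$ lies below $g$, the translate of $\Phi$ tangent to $y$ at time $t$ lies below $y$, and hence below $g$. Thus $y(t)\le w(t)$.

The proof does not use the sign of the speeds. Applying it to the functions $-y_i$ gives the join. ∎

### 4.2 Solution of Problem 1

#### 4.2.1 Schedules

A vehicle is *pending* if $x_j<Z-1$. The others have passed every enlarged conflict area. Put $H=Z+2+v_+\Theta$.

**Definition 1.** A *schedule* for a set of vehicles assigns to each a trajectory $z_j$ such that $z_j(0)\le Z$, and $\dot z_j=v_+$ whenever $|z_j|\ge H$. It is *narrow* if these conditions hold with $Z-1$ and $H-1$ in place of $Z$ and $H$. The *crossing time* $T_j$ is the first $t\ge0$ with $z_j(t)\ge0$.

A schedule need not start from the actual state. The two are linked by conditions on one scheduled trajectory at a time.

**Definition 2.** Let $U_j$ and $L_j$ be the throttle and brake curves through $(0,x_j,v_j)$, and put
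$$G_j=\min_{i\le j}\big(U_i-(j-i)d\big),\qquad F_j=\max_{i\ge j}\big(L_i+(i-j)d\big).$$
A state $\xi$ is *$\rho$-compatible* with vehicle $j$ if
$$L_\xi\le G_j+\rho\quad\text{and}\quad U_\xi\ge F_j-\rho\qquad\text{on }[0,\infty).\tag{3}$$
The *release time* and *deadline* of vehicle $j$ are $R_j=-x_j/v_+$ and $D_j=-x_j/v_-$.

With $\varepsilon=\rho=0$, the next two lemmas give an exact characterization of safe states.

**Lemma 2.** *If the state is $\varepsilon$-safe, then $F_j\le G_j$ for all $j$, and the pending vehicles have a narrow $\varepsilon$-safe schedule such that:*

- *every state of $z_j$ with position in $[-1,Z+1]$ is $0$-compatible with $j$;*
- *$R_j\le T_j\le D_j$ whenever $T_j>0$.*

*Proof.* Let $(y_j)$ be an $\varepsilon$-safe family starting from the state. Then $F_j\le y_j\le G_j$. In the rest of the proof we keep only the pending vehicles and put $d'=d+\varepsilon$. Let $[s_j,e_j]$ be the time interval on which $y_j\in[-1,Z+1]$. Both ends are nondecreasing in $j$.

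Let $\bar y_j\ge y_j$ follow $y_j$ until $e_j$ and the throttle curve afterwards. Let $w_j$ be the meet of $\bar y_i-(j-i)d'$ over $i\le j$. Then $y_j\le w_j\le\bar y_j$ and $w_{j+1}+d'\le w_j$.

After time $e_j+\Theta$, the minimum defining $w_j$ is a line of slope $v_+$. If $w_j$ were below this line at such a time, it would stay below and brake fully forever, which is impossible. So $\dot w_j=v_+$ after $e_j+\Theta$.

Next let $\underline w_j\le w_j$ follow $w_j$ after $s_j$ and the brake curve before $s_j$. Let $z_j$ be the join of $\underline w_i+(i-j)d'$ over $i\ge j$. Then $\underline w_j\le z_j\le w_j$ and $z_{j+1}+d'\le z_j$.

On $[0,s_j-\Theta]$, the maximum defining $z_j$ is a line of slope $v_+$. The join starts on this line and cannot move faster, so it follows the line.

Thus $(z_j)$ is a narrow schedule with gaps at least $d'$, and $z_j=y_j$ on $[s_j,e_j]$. This gives $\varepsilon$-safety and the bounds on $T_j$. For a state $\xi$ on that interval, $L_\xi\le y_j\le G_j$ and $U_\xi\ge y_j\ge F_j$. ∎

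**Lemma 3.** *Let $0\le\rho\le1$ and $F_j\le G_j$ for all $j$. Suppose the pending vehicles have a $\rho$-safe schedule in which every state of $z_j$ with position in $[0,Z]$ is $\rho$-compatible with $j$. Then the initial state is safe.*

*Proof.* Let $W_j$ be the nonempty time interval on which $z_j\in[0,Z]$. Extend $z_j|_{W_j}$ on both sides by throttle curves to get $z_j^+$, and by brake curves to get $z_j^-$. Then
$$z_j^-\le z_j\le z_j^+,\qquad z_j^--\rho\le G_j,\qquad F_j\le z_j^++\rho.$$
For every vehicle $j$, define
$$y_j=\operatorname{meet}\Big(\{U_i-(j-i)d: i\le j\}\cup\{z_i^++\rho-(j-i)d: i\le j,\ i\text{ pending}\}\Big).\tag{4}$$
The trajectory $y_{j+1}+d$ lies below all the curves in (4), so $y_{j+1}+d\le y_j$.

For $i\le j$, we have $L_j+(j-i)d\le F_i\le G_i\le U_i$, and also $F_i\le z_i^++\rho$ if $i$ is pending. Hence $L_j\le y_j\le U_j$. This forces $y_j$ to start with position $x_j$ and speed $v_j$.

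For pending $i\le j$, we have $z_j^-\le z_j\le z_i^+-(j-i)d$. Together with $z_j^--\rho\le G_j$, this gives $z_j^--\rho\le y_j\le z_j^++\rho$. So $|y_j-z_j|\le\rho$ on $W_j$.

Before $W_j$ we have $y_j\le1$, and after it $y_j\ge Z-1$. Therefore $y_j$ is in a conflict area only when $z_j$ is in its $\rho$-enlargement, and $(y_j)$ is safe. ∎

For a vehicle that crosses well inside $[R_j,D_j]$, compatibility is automatic.

**Lemma 4.** *Suppose all initial gaps are at least $d$. There is a constant $C_1$ with the following property. In any schedule, for states of $z_j$ with position in $[-1,Z+1]$ and for $\rho=0$, the first inequality of (3) holds if $T_j\ge R_j+C_1$, and the second holds if $T_j\le D_j-C_1$.*

*Proof.* By (2) and the gap assumption, $G_j(t)\ge v_+(t-R_j)-C_0$ and $F_j(t)\le v_-(t-D_j)+C_0$. A state $\xi$ as in the lemma has bounded position and occurs within bounded time of $T_j$. So (2) also gives $L_\xi(t)\le v_+(t-T_j)+O(1)$ and $U_\xi(t)\ge v_-(t-T_j)-O(1)$. ∎

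#### 4.2.2 Compression and discretization

Decreasing $\varepsilon$ by a factor of at most two, we take $1/\varepsilon$ to be an integer. We assume that all initial gaps are at least $d+\varepsilon$, since otherwise we may return *no*.

**Lemma 5.** *There is a constant $\eta_0\in(0,1/2]$ such that the following holds with $\eta=\eta_0\varepsilon$. Let $(z_j)$ be an $\varepsilon$-safe schedule, and let $\sigma_j\ge0$ satisfy $|\sigma_i-\sigma_j|\le\eta|T_i-T_j|$ for all pairs of vehicles. Then the trajectories $z_j(t+\sigma_j)$ are $\varepsilon/2$-safe.*

*Proof.* The speed of $z_j$ differs from $v_+$ only for a bounded time. Hence $z_j(t)=v_+(t-T_j)+O(1)$ uniformly in $t$. If $T_j-T_i$ exceeds a suitable constant $C$, then
$$z_i(t+\sigma_i)-z_j(t+\sigma_j)\ge v_+(1-\eta)(T_j-T_i)-O(1)>Z+d+1,$$
so this pair causes no violation.

If $|T_i-T_j|\le C$, then $|z_j(t+\sigma_j)-z_j(t+\sigma_i)|\le v_+\eta C\le\varepsilon/2$ for small $\eta_0$. A violation of $\varepsilon/2$-safety at time $t$ would then give a violation of $\varepsilon$-safety in the original schedule at time $t+\sigma_i$. ∎

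Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$, with $1/\delta$ an integer divisible by the denominators of $v_\pm$. A *grid trajectory* is a trajectory whose acceleration is constant between consecutive multiples of $\delta$, and which at those times has speed in $\delta^2\mathbb Z$ and position in $\frac12\delta^3\mathbb Z$.

**Lemma 6.** *Every narrow schedule can be rounded to a schedule of grid trajectories, with position and speed errors $O(\delta)$ at all times. If the former is $\varepsilon/2$-safe, the latter is $\varepsilon/4$-safe.*

*Proof.* Round the initial state of $z_j$. At each step, choose the grid speed closest to $\dot z_j$ at the end of the step, among those reachable under (1) with constant acceleration.

From a grid speed $v$, the reachable speeds include all grid points of $[v_-,v_+]$ between $v-\delta b(v)+O(\delta^2)$ and $v+\delta a(v)-O(\delta^2)$. The speed of $z_j$ obeys the corresponding bounds up to $O(\delta^2)$. Since $a$ and $b$ are Lipschitz, a speed error $e$ becomes at most $(1+O(\delta))e+O(\delta^2)$ after one step.

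No speed error arises before the step in which $z_j$ enters $(-H+1,H-1)$. It stays there for a bounded time, so the error remains $O(\delta)$. Afterwards $\dot z_j=v_+$, and the rounded trajectory regains this speed in $O(1)$ steps. Integrating gives position error $O(\delta)$. For small $\delta/\varepsilon$, both claims follow. ∎

We test (3) numerically, with a test that accepts all $\varepsilon/16$-compatible states and only $\varepsilon/8$-compatible ones. By (2) and the initial gaps, only indexes with $|i-j|\le C_0/\varepsilon$ matter in $F_j$ and $G_j$. For a state at time $s$, the differences $L_\xi-U_i$ and $L_i-U_\xi$ decrease after $s+\Theta$. Sampling $[0,s+\Theta]$ therefore performs the test in $((s+2)/\varepsilon)^{O(1)}$ operations.

A grid schedule *passes* if the test accepts all its states at grid times with position in $[-\frac12,Z+\frac12]$. Since the curves are Lipschitz in $\xi$, the following hold for small $\delta/\varepsilon$.

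**(T1)** In a schedule that passes, all states with position in $[0,Z]$ are $\varepsilon/4$-compatible.

**(T2)** If all states of a narrow schedule with position in $[-1,Z+1]$ are $0$-compatible, then its rounding passes.

Put $H'=H+d+2$. In a schedule, the gap between two vehicles is constant while both are outside $[-H,H]$, and each vehicle visits this interval. Any gap in $[0,d+1]$ thus also occurs at a time when both vehicles are in $[-H'+1,H'-1]$. So, provided the vehicles of each path arrive in order, safety needs to be checked only among vehicles in that range.

**Definition 3.** Let $T\ge2$ be an integer. Consider $\varepsilon/4$-safe grid schedules in which every vehicle is beyond $H'$ at time $T$.

- Such a schedule is a *block* if all its vehicles start below $-H'$. Its *type* $\mathbf c\in\mathbb Z^k$ lists the number of vehicles on each path. The set of types is $\mathcal S(T)$.
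- The set $\mathcal V(T)$ consists of the vectors $\nu$ for which the first $\nu_l$ pending vehicles on each path $l$ together have such a schedule that passes.

**Lemma 7.** *The sets $\mathcal S(T)$ and $\mathcal V(T)$, with a schedule for each element, can be computed in $(T/\varepsilon)^{O(1)}$ operations.*

*Proof.* Form a graph whose nodes record a grid time, the number of vehicles admitted so far on each path, and the grid states of those in $[-H',H']$. At most $k(2H'/d+1)$ vehicles fit in this range, and $O(T)$ can be admitted. So there are $(T/\varepsilon)^{O(1)}$ nodes.

An arc advances the recorded vehicles by one step that respects (1), Definition 1 and $\varepsilon/4$-safety. It drops the vehicles that pass $H'$, and it may admit the next vehicle of any path across $-H'$ at speed $v_+$. Checking an arc involves a bounded number of univariate polynomial inequalities of bounded degree.

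For $\mathcal S(T)$, start from the empty configuration. For $\mathcal V(T)$, start from any admissible configuration with positions at most $Z$, and delete the nodes that fail the test. The required schedules correspond to the paths in this graph that reach an empty configuration at time $T$. ∎

Let $C_2=(H'+1)/v_-$ and $\Delta=\lceil2(k+1)C_2/\eta\rceil+1$, and write $\mathcal S=\mathcal S(\Delta)$. The next lemma turns the margin into spare capacity.

**Lemma 8.** *In a narrow $\varepsilon$-safe schedule, let $\mathbf c$ count the crossing times in $[t,t+\Delta)$ on each path, where $t\ge\Delta$. Then $\mathbf c+(1,\dots,1)\in\mathcal S$.*

*Proof.* Keep only the counted vehicles, and apply Lemma 5 with $\sigma_j=t-C_2+\eta(T_j-t)$. The new crossing times lie in $[C_2,C_2+(1-\eta)\Delta]$. After rounding, the vehicles start below $-H'$ and are beyond $H'$ by time $2C_2+(1-\eta)\Delta$.

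At least $2kC_2$ of the time $\Delta$ remains. This suffices to send one more vehicle along each path at speed $v_+$, one after another. ∎

#### 4.2.3 Linear programming

Let $Q=1+\sum_{\mathbf c\in\mathcal S}\max_l\mathbf c_l$. For sufficiently small constants $c_1,c_2$ and a sufficiently large constant $C_3$, put
$$\omega=\frac{c_1}{\Delta},\qquad \mu=\eta\omega,\qquad \gamma=\frac{c_2\mu}{\Delta},\qquad t_0=\Big\lceil \frac{C_3Q\Delta}{\gamma}\Big\rceil.$$
These numbers and their reciprocals are bounded by polynomials in $1/\varepsilon$.

Define *epochs* $E_m=[t_m,t_{m+1})$ by
$$M_m=\lfloor\gamma t_m/\Delta\rfloor,\qquad t_{m+1}=t_m+\Delta M_m,$$
ending with the first epoch that starts after $X/v_-$. Then $M_m\ge2Q$ and $\gamma t_m/2\le|E_m|\le\gamma t_m$. There are $O(\gamma^{-1}\log X)$ epochs.

An epoch is *allowed* for vehicle $j$ if it is contained in $[R_j+C_1,D_j-C_1]$. When allowed epochs exist, their indexes form an interval $[p_j,q_j]$. Both ends are nondecreasing along a path.

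Given $\nu$, a pending vehicle on path $l$ is *remaining* if it is not among the first $\nu_l$. Let $N_l(p,q)$ count the remaining vehicles on path $l$ with $[p_j,q_j]\subseteq[p,q]$.

**Problem 3.** Given $\nu$, determine whether every remaining vehicle has an allowed epoch and there are real numbers $\lambda_{m,\mathbf c}\ge0$ such that
$$\sum_{\mathbf c\in\mathcal S}\lambda_{m,\mathbf c}=M_m\quad\text{for all }m,\tag{5}$$
$$\sum_{m=p}^{q}\Big(\sum_{\mathbf c\in\mathcal S}\lambda_{m,\mathbf c}\,\mathbf c_l-Q\Big)\ge N_l(p,q)\quad\text{for all }l\text{ and }p\le q.\tag{6}$$

**Algorithm 1.**

1. Return *no* if an initial gap is below $d+\varepsilon$.
2. For each pair with $0<j-i\le2C_0/\varepsilon$, compute $\min_{t\ge0}(U_i-L_j)-(j-i)d$ to within $\varepsilon/2$. Return *no* if a computed value is below $\varepsilon/2$.
3. Compute $\mathcal S$ and $\mathcal V(t_0)$. Return *yes* if Problem 3 is feasible for some $\nu\in\mathcal V(t_0)$, and *no* otherwise.

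**Theorem 1.** *For every intersection and vehicle model as in Section 2, there is a constant $c_0$ such that Algorithm 1 solves Problem 1 in*
$$O\big(n/\varepsilon^2+(\varepsilon^{-1}\log X)^{c_0}\big)$$
*operations.*

*Proof.* **Running time.** Step 2 examines $O(n/\varepsilon)$ pairs. Each minimum is attained in $[0,\Theta]$ and costs $O(1/\varepsilon)$ operations.

By monotonicity, one pass over each path counts the vehicles with each value of $(p_j,q_j)$, and those with no allowed epoch. A choice of $\nu$ removes only $O(t_0)$ vehicles from these counts. Lemma 7 computes both sets in time polynomial in $1/\varepsilon$. Each linear program has bit size polynomial in $1/\varepsilon$ and $\log X$, because there are $O(X)$ pending vehicles. The bound follows.

**An accepted state is safe.** Step 2 ensures $L_j+(j-i)d\le U_i$ for the pairs it examines. For the other pairs $i<j$, this follows from (2) and Step 1. Hence $F_j\le G_j$ for all $j$.

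Take $\nu$ and $\lambda$ from Step 3. In epoch $m$, place $\lfloor\lambda_{m,\mathbf c}\rfloor$ blocks of each type $\mathbf c$ one after another. They fit by (5). Extend their trajectories back to time $0$ at speed $v_+$, and call these trajectories *slots*. Rounding down loses at most $Q$ slots per path and epoch. By (6), epochs $p,\dots,q$ contain at least $N_l(p,q)$ slots on path $l$.

For any set of remaining vehicles on a path, split the union of their allowed epochs into maximal runs. Each vehicle's interval lies in one run, so the preceding inequalities give Hall's matching condition. Every remaining vehicle can thus be given its own slot in an allowed epoch. Since $p_j$ and $q_j$ are monotone, two vehicles matched out of order can exchange slots. We may therefore take the matching to preserve order.

Delete the unused slots, and add the schedule witnessing $\nu\in\mathcal V(t_0)$. Vehicles from different pieces are never in $[-H',H']$ together, so the result is an $\varepsilon/4$-safe schedule for all pending vehicles. By (T1) and Lemma 4, it satisfies the hypothesis of Lemma 3 with $\rho=\varepsilon/4$. The state is safe.

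**An $\varepsilon$-safe state is accepted.** Such a state satisfies $U_i-L_j\ge(j-i)(d+\varepsilon)$ for $i<j$, so it survives Steps 1 and 2. Take the schedule of Lemma 2, with crossing times $T_j$. Put
$$\kappa=\sqrt{v_+/v_-}>1,\qquad A=(1-\omega)t_0,\qquad A'=(1+\mu/2)t_0.$$
We construct $\nu$ and $\lambda$ in three steps.

*(i) The first vehicles.* Select the vehicles with $T_j\le A$, and those with both $T_j\le A'$ and $D_j\le\kappa t_0$. They form an initial segment of the pending vehicles on each path. Let $\nu$ count them.

Advance the selected trajectories by $\sigma_j=\eta\max(0,T_j-A)$. By Lemma 5 the result is $\varepsilon/2$-safe. Its crossing times are at most
$$A'-\eta(A'-A)\le t_0-\mu t_0/2\le t_0-C_2,$$
so all selected vehicles have reached $H'+1$ by time $t_0$.

Advancing a trajectory raises its throttle curves, so the second inequality of (3) is preserved. If $\sigma_j>0$, then $R_j=D_j/\kappa^2\le t_0/\kappa$, while the new crossing time is at least $A\ge t_0/\kappa+C_1$. Lemma 4 gives the first inequality. By Lemma 6 and (T2), $\nu\in\mathcal V(t_0)$.

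*(ii) The windows of the remaining vehicles.* A remaining vehicle has $T_j>A'$ or $D_j>\kappa t_0$. In both cases $D_j>A'$. So $D_j-t_0$ and $D_j-R_j$ are both at least $\mu D_j/3$. Consequently the interval
$$[\max(t_0,R_j+C_1),\ D_j-C_1]$$
has length at least $\mu D_j/4$. An epoch meeting it has length at most $\gamma D_j\le\mu D_j/16$. Allowed epochs therefore exist, and their total length is at least $\mu D_j/8$. In particular,
$$t_{p_j}\le(1-\mu/8)\,t_{q_j+1}.\tag{7}$$
The neighboring epochs are not allowed, and $C_1\le\gamma t_0$. Hence
$$D_j\le(1+2\gamma)t_{q_j+1},\qquad R_j\ge(1-2\gamma)t_{p_j}\ \text{ if }p_j>0.\tag{8}$$

*(iii) The linear program.* Cut $E_m$ into $M_m$ intervals of length $\Delta$. For each interval, Lemma 8 applied to the original schedule gives a type. Let $\lambda_{m,\mathbf c}$ count these types. Then (5) holds.

Fix $l$ and $p\le q$, and write $t=t_{q+1}$. Since $M_m-Q\ge M_m/2$, the left side of (6) is at least
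$$\#\{j\text{ on path }l: T_j\in[t_p,t)\}+\frac{t-t_p}{2\Delta}.$$
We may assume $N_l(p,q)>0$, in which case (7) gives $t-t_p\ge\mu t/8$. It remains to show that at most $(t-t_p)/(2\Delta)$ of the vehicles counted by $N_l(p,q)$ have $T_j\notin[t_p,t)$. Positive crossing times on a path are at least $d/v_+$ apart. The exceptional vehicles are of two kinds.

- Suppose $T_j\ge t$, or $p>0$ and $T_j<t_p$. By (8) and $R_j\le T_j\le D_j$, the time $T_j$ lies in $[t,(1+2\gamma)t]$ or $[(1-2\gamma)t_p,t_p]$. The number of such vehicles is $O(\gamma t)=O(c_2(t-t_p)/\Delta)$.
- Suppose $p=0$ and $T_j<t_0$. As the vehicle was not selected, $T_j>A$ and $D_j>\kappa t_0$. There are $O(\omega t_0)$ such vehicles. If one exists, (8) gives $t-t_0\ge(\kappa-1)t_0/2$. Their number is then $O(c_1(t-t_p)/\Delta)$.

The hidden constants do not depend on $c_1,c_2,C_3$. For small $c_1$ and $c_2$, each count is at most $(t-t_p)/(4\Delta)$. Thus (6) holds, and the algorithm returns *yes*. ∎

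### 4.3 Solution of Problem 2

The supervisor stores a safe input, as in [1, 2]. Whenever Algorithm 1 returns *yes*, its data specify a safe family through (4). The supervisor begins by storing these data for the initial state.

**Algorithm 2.**

1. Sample the drivers' predicted motion over the next step at spacing at most $\varepsilon/v_+$. Check that no sample lies in $B_\varepsilon$.
2. Run Algorithm 1 on the predicted state at the end of the step.
3. If both checks succeed, apply the drivers' inputs and store the new safe family. Otherwise follow the stored family for this step and keep its continuation.

**Theorem 2.** *Algorithm 2 solves Problem 2. Each decision whether to override takes the number of operations stated in Theorem 1.*

*Proof.* Inputs as in Spec 1 pass both checks by Theorem 1.

For Spec 2, we show by induction that a safe family from the current state is always stored. This holds initially, because the initial state is $\varepsilon$-safe. Suppose both checks succeed. No vehicle moves more than $\varepsilon$ between samples, so the step avoids $B_0$, and Algorithm 1 supplies a safe family from the next state. If a check fails, the stored family avoids $B_0$, and its continuation is safe from the next state.

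The first check costs $O(n/\varepsilon)$ operations, which is within the stated bound. ∎

This bound concerns the decision and does not include evaluating (4). For the double integrator, that evaluation is a convex envelope computation for a piecewise quadratic function, by the proof of Lemma 1.

## 5. Complexity of Exact Verification

We now show that the margin in Theorem 1 is needed.

**Theorem 3.** *There is one intersection, with four paths, three conflict areas and identical double integrators, at which it is NP-hard to distinguish $\varepsilon$-safe states from unsafe states when $\varepsilon$ is given in binary. This holds with $X=O(n)$. In particular, exact verification at this intersection is NP-hard.*

*Proof.* Take $v_-=5$, $v_+=24$, $a=b=4$ and $d=5$. For convenience we put the origin of each path at the entrance of its first conflict area. Area I is $(0,36)$ on paths 1 and 2. Area II is $(0,36)$ on paths 3 and 4. Area III is $(36,48)$ on paths 1 and 3.

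**Process times.** A *vehicle with deadline $D$* starts at position $-5D$ with speed $5$. It reaches $0$ at some time $T\le D$.

The function $e(t)=y(t)-5(t-D)$ satisfies $e(0)=\dot e(0)=0$, $\dot e\ge0$ and $\ddot e\le4$. Hence $\dot e^2\le8e$, and the speed at time $T$ is at most $5+\sqrt{40(D-T)}$. The vehicle therefore reaches $36$ no earlier than
$$f(T,D)=T+P(D-T),$$
where $P(\sigma)$ is the positive root of $2P^2+(5+\sqrt{40\sigma})P=36$. The function $f$ is increasing in $T$.

Equality is attained by cruising at speed $5$ until time $T-\frac14\sqrt{40(D-T)}$ and then applying full throttle. This requires that time to be nonnegative and the exit speed to be at most $24$. We use $P$ only near two points, where it is smooth:

| $\sigma$ | Entry speed | Exit speed | $P(\sigma)$ | $P'(\sigma)$ |
|---|---|---|---|---|
| $81/40$ | $14$ | $22$ | $2$ | $-20/99$ |
| $1/40$ | $6$ | $18$ | $3$ | $-10/3$ |

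**The instance.** Let $w_1,\dots,w_N$ be positive integers with sum $W$. The NP-complete Partition problem [16] asks for signs $s_r=\pm1$ with $\sum_r s_rw_r=0$. For a small constant $c_3$, put
$$\Lambda=\tfrac{1547}{297},\quad \Gamma=\tfrac{730}{297},\quad \theta=c_3\Lambda^{-N}W^{-2},\quad h_r=\theta\Lambda^{r-N}w_r/\Gamma,\quad S_r=5r-2,\quad \varepsilon=\theta^2.$$
The vehicles are as follows.

- Paths 2 and 4 each have an initial vehicle at position $0$ with speed $6$.
- For each *round* $r=1,\dots,N$, paths 1 and 3 each have a vehicle with deadline $S_r+\frac{81}{40}-h_r$. Paths 2 and 4 each have one with deadline $S_r+\frac{81}{40}+h_r$.
- Paths 2 and 4 each have a final vehicle with deadline $S_{N+1}+\theta/2$.

All numbers have polynomially many bits, and $X=O(n)$.

**Propagation of delay.** Suppose area I becomes free at time $S_r+\zeta_{r-1}$, and the two vehicles of round $r$ then cross it as early as possible. Let $s_r=-1$ if path 1 goes first and $s_r=1$ otherwise. Write $S_{r+1}+\zeta_r$ for the time at which the second vehicle leaves. Composing $f$ twice and using the table gives
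$$\zeta_r=\Lambda\zeta_{r-1}+s_r\Gamma h_r+O(\zeta_{r-1}^2+h_r^2),\tag{9}$$
because $\Lambda=\frac{13}{3}\cdot\frac{119}{99}$ and $\Gamma=\frac{10}{3}-\frac{13}{3}\cdot\frac{20}{99}$.

The earliest exit of the initial vehicle is at time $3=S_1$, so $\zeta_0=0$. For small $c_3$, induction gives $|\zeta_r|\le2\theta W$ and
$$\Big|\zeta_r-\theta\Lambda^{r-N}\sum_{i\le r}s_iw_i\Big|\le O(\Lambda^r\theta^2W^2)\le\theta/4.\tag{10}$$
The same bound holds if a term $O(\varepsilon)$ is added to (9) in every round. Area II behaves identically, with signs $s'_r$ determined by path 3. We take $c_3$ small enough that all perturbations of times below are less than $0.01$.

**A safe state gives a partition.** Consider a safe family. The initial vehicle crosses area I first. Suppose inductively that it is followed by exactly the vehicles of the rounds before $r$, and that the last of these vehicles leaves no earlier than $S_r+\zeta_{r-1}$.

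Both vehicles of round $r$ must enter by time $S_r+2.04$. Each crossing takes at least $36/24=1.5$, so at most two further vehicles can enter by then. The vehicles of round $r$ therefore come next. Their order defines $s_r$. By monotonicity of $f$, the second leaves no earlier than $S_{r+1}+\zeta_r$, which completes the induction.

The final vehicle comes last and meets its deadline, so $\zeta_N\le\theta/2$. By (10) and integrality, $\sum_r s_rw_r\le0$. Likewise, $\sum_r s'_rw_r\le0$.

In each of areas I and II, the first vehicle of round $r$ leaves during $[S_r+1.99,S_r+2.04]$. Crossing area III takes at least $1/2$. So paths 1 and 3 cannot both go first, which means $s_r+s'_r\ge0$. The two nonpositive sums thus have a nonnegative total, and both are zero.

**A partition gives an $\varepsilon$-safe state.** Let $\sum_r s_rw_r=0$, and use the orders $s_r$ and $s'_r=-s_r$. The initial vehicles apply full throttle. Each vehicle of a round enters its first area a time $\varepsilon$ after the previous occupant leaves, along the trajectory attaining $f$. All these vehicles go on accelerating up to speed $24$. The final vehicles keep speed $5$.

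By (10), each final vehicle also enters at least $\varepsilon$ after the previous exit. Covering a distance $\varepsilon$ takes time at most $\varepsilon/5$, so the enlarged areas I and II are never shared.

Area III is entered once near each of the times $S_r+2$ and $S_r+5$, at a speed above $17$. Each visit to the enlarged area lasts less than $1$, so these visits are disjoint.

Finally, a vehicle of round $r$ starts accelerating near $S_r-9/4$ or $S_r+7/4$. Both times are positive and earlier than $S_{r+1}-9/4$. So no vehicle is ever faster than its leader. All gaps start above $14$ and never decrease, and the family is $\varepsilon$-safe. ∎

## 6. Conclusions

At a fixed intersection without merging or splitting paths, for identical second-order vehicles with a positive minimum speed, the hardness of verification comes from precision. Any margin $\varepsilon$ can be achieved at a cost linear in the number of vehicles and polynomial in $1/\varepsilon$ and $\log X$, with rear-end collisions included. With zero margin, the problem is NP-hard at one four-path intersection.

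The exponent $c_0$ grows with the number of vehicles that fit near the conflict areas. We therefore do not claim that Algorithm 1, as written, meets the 100 ms budget of [1]. Reducing this exponent remains open, as do extensions to shared turning lanes, merging paths, vehicles that can stop, and queues of vehicles with different dynamics.
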